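# How Much Likelihood Can a Selection Mechanism Buy? Regret and Pseudo-True Sets in Misspecified Games with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaido and Molinari (2024) define the pseudo-true set of an incomplete model by maximizing the likelihood over all selection mechanisms. This paper asks how much that maximization can gain over one mechanism fixed in advance, when the distribution of the data is arbitrary. We call the minimax gain the model's *regret*. The main findings are: (i) with finitely many outcomes, regret is the logarithm of the largest expected number of predicted outcomes in an event, given that there is at least one; (ii) in binary games with $N$ players, bounded linear payoff indices, smooth i.i.d. shocks, and a symmetric network with weights in $[0,1/d]$ and row sums at most one, regret is $O(N\ln d/d)$, and this order is attained; (iii) in logit and probit versions of these games with non-collinear regressors, for every data generating process the whole pseudo-true set lies within $O(\sqrt{\ln d/d})$ of the limit of the single-equation estimator that ignores simultaneity, which is sharp up to the logarithm; (iv) this distance improves to the sharp order $1/d$ under weak interactions and in entry games with a common competitive effect.

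**Keywords:** Misspecification, incomplete models, profiled likelihood, minimax regret, network games.

## 1. Introduction

Economic theory often tells the researcher which outcomes are equilibria and is silent on which of them is played. Since Tamer (2003), a common response has been to leave the selection mechanism unspecified. Kaido and Molinari (2024; henceforth KM) extend this practice to models that may be wrong. At each parameter value they let the mechanism fit the data as well as it can, and they take the maximizers of the resulting profiled likelihood as the pseudo-true set.

Profiling gives the mechanism a second role. Besides resolving multiplicity, it can absorb misfit of any origin. In a game with $N$ binary decisions it redistributes probability among $2^N$ outcomes, so one might expect it to absorb a great deal. We ask how much it can absorb, and what the answer implies for the pseudo-true set.

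We proceed in three steps. First, we define the regret of an incomplete model as the largest log-likelihood advantage of profiling over the best mechanism chosen without knowledge of the data. For finite outcome spaces we compute it exactly (Theorem 3.1). The same number is the largest possible gap between the profiled likelihood and the log probability that the observed outcome is *an* equilibrium.

Second, we bound regret in binary games with linear interactions, assuming that a pure strategy equilibrium exists and that near-indifference is suitably rare (Theorem 3.2). On a network of degree $d$, one mechanism matches all others, at every outcome simultaneously, up to $O(\ln d/d)$ in log-likelihood per player. This is the main result. It allows interactions of any bounded strength, and hence far-apart equilibria.

Third, we locate the pseudo-true set of logit and probit network games with non-collinear regressors. For every data generating process (DGP), it is within $O(\sqrt{\ln d/d})$ of the limit of a binary regression of own action on covariates and peers' actions (Theorem 3.3). The distance is $O(1/d)$ in entry games with a common competitive effect and under weak interactions (Theorem 3.4). In those two cases, if there are few enough markets and moment conditions hold, Rao's test can be run without solving the game or estimating choice probabilities (Corollary 3.1). Thus the games for which KM's program is largest are those in which its solution is nearly that of a textbook regression.

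**Related Literature.** It is known that simultaneity can fade when interactions are diffuse. Lee (2002) shows this for least squares in linear spatial models. Menzel (2016) develops limit theory for aggregate games with many players and arbitrary selection. These results concern data generated by the model. Under misspecification the data may sit on outcomes to which the model gives exponentially small probability, and one must bound the likelihood from below at all of them. Counting equilibria at typical shocks, as Dall'Asta (2021) does on random graphs by statistical-mechanics methods, does not suffice (Remark 3.1).

Koh (2026) uses the probability that a profile is an equilibrium, and its log-concavity, to obtain convex outer sets. Our results bound what is lost by discarding the other sharp inequalities of Galichon and Henry (2011). Graham and Pelican (2023) simulate the likelihood of large supermodular games under a given selection rule. Kaido and Zhang (2025) give finite-sample tests for correctly specified incomplete models.

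Our notion of regret is that of Shtarkov (1987), with the forecast required to come from a selection mechanism. Theorem 3.1 applies the theory of lexicographically optimal flows and bases (Megiddo, 1974; Fujishige, 1980). The proof of Theorem 3.2 uses Maurey's sampling argument (Pisier, 1981) at many scales. It is close in spirit to the encoding arguments of Kleitman and Winston (1982) and Chatterjee and Dembo (2016).

**Outline.** Section 2 sets notation and introduces the games. Section 3 states the results. Section 4 concludes. Appendix A contains the proofs.

## 2. Notation and Motivating Example

Let $Y$ take values in a finite set $\mathcal Y$, and let $\Delta$ be the simplex on $\mathcal Y$. Given covariates $x$ and parameter $\theta$, the model predicts an almost surely nonempty random set $G\subseteq\mathcal Y$. Write
$$T_\theta(B|x)=P(G\cap B\ne\emptyset),\qquad T_\theta(y|x)=P(y\in G),$$
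and assume $T_\theta(y|x)>0$ for all $y$. A selection mechanism picks an element of $G$, possibly at random and as a function of the latent variables. The resulting distributions form the polytope
$$\mathfrak q_{\theta,x}=\{q\in\Delta:\ q(B)\le T_\theta(B|x)\text{ for all }B\subseteq\mathcal Y\}$$
(Artstein, 1983). Each element can be written as $q(y)=\sum_A P(G=A)\sigma(y|A)$, with $\sigma(\cdot|A)$ a distribution on $A$.

The data have an arbitrary law $P_0$, with conditional probabilities $p_0(y|x)$. With the convention $0\ln0=0$, KM's profiled likelihood and pseudo-true set are
$$L(\theta|x)=\max_{q\in\mathfrak q_{\theta,x}}\sum_y p_0(y|x)\ln q(y),\qquad L(\theta)=\mathbb E L(\theta|X),\qquad \Theta^*=\arg\max_{\theta\in\Theta}L(\theta).$$
We also use $L^\circ(\theta)=\mathbb E\ln T_\theta(Y|X)$. Since $q(y)\le T_\theta(y|x)$, we have $L\le L^\circ$.

**Example 1** (Binary game on a network). Players $i=1,\dots,N$ choose $y_i\in\{0,1\}$. Let $W=(w_{ij})$ be a known matrix with zero diagonal, $\theta=(\beta^\top,\delta)^\top$, and $z_i(y)=(x_i^\top,\sum_jw_{ij}y_j)^\top$. The set of pure strategy equilibria is
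$$G=\{y:\ y_i=\mathbf 1\{z_i(y)^\top\theta\ge U_i\}\text{ for all }i\}.$$

**Assumption 1.** (a) $W$ is symmetric, $0\le w_{ij}\le1/d$ for some $d\ge1$, and $\sum_jw_{ij}\le1$. (b) The $U_i$ are i.i.d. and independent of $X$, with distribution function $F$ and a positive, continuously differentiable density $f$ on $\mathbb R$. (c) $\|x_i\|\le\bar x$, and $\Theta$ is compact and convex.

Under Assumption 1, $G$ is almost surely nonempty, because it contains the maximizer of the potential $\sum_iy_i(x_i^\top\beta-U_i)+\frac\delta2y^\top Wy$. Moreover,
$$T_\theta(y|x)=\prod_iF(z_i(y)^\top\theta)^{y_i}\,[1-F(z_i(y)^\top\theta)]^{1-y_i}.$$
So $L^\circ$ is the population criterion of the single-equation binary regression that treats peers' actions as exogenous.

We call the case $w_{ij}=1/(N-1)$ for $i\ne j$, $d=N-1$, and $\delta\le0$ the *entry game*. Its players may have different covariates, but they share one competitive effect. □

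Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $F$, $\Theta$, $\bar x$, and the constants named in the assumptions. They never depend on $N$, $d$, $W$, or $P_0$.

## 3. The Regret of an Incomplete Model

### 3.1 An Exact Characterization

Fix $(\theta,x)$, drop them from the notation, and let $\ell(p)=\max_{q\in\mathfrak q}\sum_yp(y)\ln q(y)$.

**Definition 3.1.** The *regret* of the model at $(\theta,x)$ is
$$R=\min_{\bar q\in\mathfrak q}\ \max_{p\in\Delta}\Big[\ell(p)-\sum_yp(y)\ln\bar q(y)\Big].$$

The bracket is the extra Kullback-Leibler divergence incurred by completing the model with $\bar q$ rather than profiling, when the truth is $p$.

**Theorem 3.1.** *In any model of Section 2,*
$$R=\min_{\bar q\in\mathfrak q}\max_y\ln\frac{T(y)}{\bar q(y)}=\max_{p\in\Delta}\Big[\sum_yp(y)\ln T(y)-\ell(p)\Big]=\max_{B\ne\emptyset}\ln E\big[\,|G\cap B|\ \big|\ G\cap B\ne\emptyset\big].$$
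*The minimum is attained by the maximizer $q^\dagger$ of $\sum_yT(y)\ln q(y)$ over $\mathfrak q$.*

The completion $q^\dagger$ is KM's projection applied to the distribution $T(y)/E|G|$. With $\bar R=\sup_{\theta,x}R(\theta|x)$, the theorem gives, for every $P_0$,
$$L^\circ(\theta)-\bar R\ \le\ \mathbb E\ln q^\dagger_\theta(Y|X)\ \le\ L(\theta)\ \le\ L^\circ(\theta).\tag{3.1}$$

**Remark 3.1.** Taking $B=\mathcal Y$ gives $R\ge\ln E|G|$, but the difference can be large. If $G=\mathcal Y$ with probability $1/|\mathcal Y|$ and $G=\{y_0\}$ otherwise, then $E|G|<2$ while $R\ge\ln(|\mathcal Y|-1)$. Misspecified data can concentrate on exactly such rare events.

**Example 1** (Continued). In the two-player entry game with $\delta<0$, the maximizing event is $B=\{(1,0),(0,1)\}$. Hence $R=\ln[1+P(|G|=2)/T(B)]$. □

### 3.2 Games with Many Players

The next result allows signed and asymmetric interactions, as well as dependent shocks. Let $V$ be a random vector in $\mathbb R^N$ and $(a_{ij})$ a matrix with zero diagonal. Define
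$$\mu_i(y)=V_i+\sum_ja_{ij}y_j,\qquad G=\{y\in\{0,1\}^N:\ y_i=\mathbf 1\{\mu_i(y)\ge0\}\text{ for all }i\}.$$

**Theorem 3.2.** *Suppose that $G\neq\emptyset$ almost surely, that $T(y)>0$ for all $y$, and that for some $b>0$,*
$$P\big(|\mu_i(y)|\le t\ \big|\ y\in G,\ V_{-i}\big)\le bt\qquad\text{for all }i,\ y,\text{ and }t>0.\tag{3.2}$$
*Let $\eta\in(0,1]$ satisfy $b|a_{ij}|\le\eta$ and $b^2\sum_ja_{ij}^2\le\eta$ for all $i,j$. Then*
$$R\le450\,N\eta\log_2(2/\eta).$$

The constant is not optimized. Condition (3.2) says that a player is rarely close to indifference. Logistic hazard rates are at most one, so it holds with $b=1$ when $V$ is the sum of i.i.d. standard logistic shocks and *any* independent random vector. Market effects and unobserved networks of correlation are therefore allowed.

The proof constructs a mechanism that searches for an equilibrium in about $\log_2(1/\eta)$ rounds. Each round guesses a small random sample of the players whose current actions are wrong. A correct guess halves a bound on the fraction of wrong actions, and costs $O(N\eta)$ in log probability.

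**Example 1** (Continued). Under Assumption 1 the payoff indices are bounded, so (3.2) holds with one constant $b$ for all $(\theta,x)$. For logit, $b=1$. We may take $\eta=C/d$ when this is at most one, and otherwise use $R\le N\ln2$. Hence
$$\bar R\le CN\ln(2d)/d.\tag{3.3}$$
In the logit entry game there is an explicit bound. Step 1 of the proof of Theorem 3.4 shows that $y\in G$ is the only equilibrium when every $|\mu_i(y)|$ exceeds $|\delta|/(N-1)$. Given $y\in G$, each of these independent events has probability at least $e^{-|\delta|/(N-1)}$. So $R\le|\delta|N/(N-1)\le 2|\delta|$, however many firms there are. □

### 3.3 Geometry of the Pseudo-True Set

**Assumption 2.** (a) $\ln F$ and $\ln(1-F)$ have strictly negative second derivatives. (b) For some $\lambda>0$, $N^{-1}\sum_i\mathbb E[z_i(Y)z_i(Y)^\top]\succeq\lambda I$.

Part (a) holds for logit and probit. Part (b) is the usual rank condition for the single-equation regression, and it excludes the collinearity behind the reflection problem (Manski, 1993). It does not require the data to come from a game. Under Assumptions 1 and 2, $L^\circ$ has a unique maximizer $\theta^\circ$ on $\Theta$.

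**Theorem 3.3.** *In Example 1, under Assumptions 1 and 2,*
$$\sup_{\theta\in\Theta^*}\|\theta-\theta^\circ\|\le C\sqrt{\ln(2d)/d}.$$
*The same bound holds for the maximizers of any criterion $\tilde L$ with $L^\circ-\bar R\le\tilde L\le L^\circ$.*

The second statement covers the pseudo-true values, in the sense of White (1982), of the completion $q^\dagger$. It also covers profiling over any subset of the sharp inequalities that includes $q(y)\le T_\theta(y|x)$ for all $y$. Different subsets can give discordant answers under misspecification (Li, Kédagni, and Mourifié, 2024). For these subsets and games, the disagreement vanishes as the degree grows.

### 3.4 The Score Function and Rao's Test Statistic

When multiplicity involves few players, the slope of $L^\circ-L$ can be bounded as well as its level.

**Theorem 3.4.** *In Example 1, let Assumption 1 hold, and suppose that either*

*(E) the game is the entry game, with $\delta\le0$ on $\Theta$; or*

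*(W) $b\max_\Theta|\delta|<1/e$, with $b$ as in (3.2).*

*Then $\bar R\le CN/d$, and for every $P_0$ the function $L^\circ-L$ is Lipschitz on $\Theta$ with constant $CN/d$. If Assumption 2 also holds, then*
$$\sup_{\theta\in\Theta^*}\|\theta-\theta^\circ\|\le C/d.$$

No constraint qualification is needed, and $\Theta$ may contain points with $\delta=0$, at which the model is complete.

Let $s^\circ_\theta=\nabla_\theta\ln T_\theta(Y|X)$ be the single-equation score, summed over the players in a market, and let $\Sigma_\theta$ be its variance. Let $\bar s_\theta$ and $\hat\Sigma_\theta$ be its sample mean and variance over $n$ i.i.d. markets.

**Corollary 3.1.** *Let $n\to\infty$, with $N$, $d$, $W$, and $P_0$ allowed to vary, and let Assumption 1 and either (E) or (W) hold with fixed constants. Let $\theta_n\in\Theta^*\cap\operatorname{int}\Theta$ satisfy*
$$\Sigma_{\theta_n}\succeq cNI,\qquad \mathbb E\|\Sigma_{\theta_n}^{-1/2}(s^\circ_{\theta_n}-\mathbb Es^\circ_{\theta_n})\|^4\le C.$$
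*If $nN/d^2\to0$, then*
$$n\,\bar s_{\theta_n}^\top\hat\Sigma_{\theta_n}^{-1}\bar s_{\theta_n}\ \xrightarrow{d}\ \chi^2_{\dim\theta}.$$

Inverting this test covers each such pseudo-true value, with no first stage and no convex program. In the entry game the rate condition is $n/N\to0$. In that regime the $2^N$ choice probabilities needed for KM's statistic far outnumber the markets.

### 3.5 Sharpness of the Bounds

**Theorem 3.5.** *Let $F$ be the standard logistic distribution function and let $d$ be large.*

*(a) Let $W$ consist of disjoint cliques of size $d+1$ with weights $1/d$. At $x_i^\top\beta=-2$ and $\delta=4$, we have $R\ge\ln E|G|\ge cN\ln d/d$.*

*(b) On the complete graph with $d=N-1$, there are correctly specified DGPs satisfying Assumptions 1 and 2, with constants free of $N$, for which $\sup_{\Theta^*}\|\theta-\theta^\circ\|\ge c/\sqrt d$.*

*(c) There are correctly specified DGPs satisfying Assumptions 1 and 2, (E), and (W), with constants free of $N$, for which $\sup_{\Theta^*}\|\theta-\theta^\circ\|\ge c/d$.*

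Hence (3.3) and the distance bound in Theorem 3.4 have the right order. Part (b) shows that the slower rate in Theorem 3.3 cannot be avoided with strong complementarities. We do not know whether its factor $\sqrt{\ln d}$ is necessary.

### 3.6 Role of Equilibrium Existence

In their Online Appendix, KM set $G=\mathcal Y$ when no pure strategy equilibrium exists. Theorem 3.2 does not extend to that convention. If nonexistence has probability $\pi>0$, then $R\ge\ln E|G|\ge N\ln2+\ln\pi$. Moreover, for any $p$, drawing from $p$ on the nonexistence event yields some $q\in\mathfrak q$ with $q\ge\pi p$. The divergence of $\mathfrak q$ from any data distribution is then at most $\ln(1/\pi)$, whatever $N$ is. Under this convention the selection mechanism can absorb almost any misfit in a large game.

## 4. Conclusions

The likelihood that an unspecified selection mechanism can buy is a single number, which depends on the model and not on the data. In the network games of Assumption 1 it is at most of order $\ln d/d$ per player, and that order is attained. Under Assumption 2, the pseudo-true set therefore shrinks, as the degree grows, to the limit of the regression that ignores simultaneity. This holds however wrong the model is. The results are restricted to binary actions, linear interactions, and pure strategies, and the general bound is informative only for large degrees.

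## Appendix A. Proofs of Main Theorems

**Proof of Theorem 3.1.** Let
$$\kappa=\max_{B\neq\emptyset}\frac{\sum_{y\in B}T(y)}{T(B)}=\max_{B\ne\emptyset}E\big[|G\cap B|\ \big|\ G\cap B\neq\emptyset\big].$$
We have $\ell(p)\le\sum p\ln T$, with equality at point masses. So the inner maximum in Definition 3.1 equals $\max_y\ln[T(y)/\bar q(y)]$. This is at least $\ln\kappa$, because $\bar q(B)\le T(B)$ for every $B$.

Uniform selection gives a strictly positive element of $\mathfrak q$, so $q^\dagger>0$. Let $r=T/q^\dagger$. By the first order condition, $q^\dagger$ maximizes the linear function $\sum_y r(y)q(y)$ over $\mathfrak q$. Any mechanism generating $q^\dagger$ therefore picks a maximizer of $r$ on $G$ almost surely. For $B=\arg\max r$, this gives $q^\dagger(B)=T(B)$. Hence
$$\max r=\sum_{y\in B}T(y)/T(B)\le\kappa,$$
so $R=\ln\kappa$ and $q^\dagger$ attains it.

Finally, $\sum p\ln T-\ell(p)\le\sum p\ln r\le R$ for every $p$. For the reverse inequality, let $B$ attain $\kappa$ and take $p\propto T\mathbf 1_B$. Jensen's inequality gives $\ell(p)\le\sum p\ln p+\ln T(B)$, so $\sum p\ln T-\ell(p)\ge\ln\kappa$. ∎

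**Proof of Theorem 3.2.** By Theorem 3.1, it suffices to construct one mechanism whose distribution $\bar q$ satisfies the stated bound on $\ln[T(y)/\bar q(y)]$ for all $y$. Multiplying $V$ and $(a_{ij})$ by $b$, we may assume $b=1$. If $\eta>1/64$, uniform selection gives $\bar q\ge2^{-N}T$, which suffices.

Otherwise choose the integer $K\ge1$ with $32\eta\le2^{-K}<64\eta$, and set
$$\rho_k=2^{-k},\qquad t_k=\rho_k/2,\qquad\alpha_k=32\eta/\rho_k.$$
Then $\alpha_k\le1/2$ for $k<K$.

*Step 1: the mechanism.* Given $V$, start from $\hat y^0=0$ and $\phi^0_j=1$. In round $k=0,\dots,K-1$, draw conditionally independent variables $\zeta^k_j\sim\text{Bernoulli}(\alpha_k\phi^k_j)$, and set
$$g_i^{k+1}=V_i+\sum_ja_{ij}\Big[\hat y_j^k+(1-2\hat y_j^k)\frac{\zeta_j^k}{\alpha_k}\Big],$$
$$\hat y_i^{k+1}=\mathbf 1\{g_i^{k+1}\ge0\},\qquad \phi_i^{k+1}=\frac1{1+(g_i^{k+1}/t_{k+1})^2}.$$
In round $K$, draw independent $\zeta_j^K\sim\text{Bernoulli}(\phi_j^K/2)$ and switch the coordinates of $\hat y^K$ with $\zeta^K_j=1$. Call the result the *output*. Select the output if it belongs to $G$. Otherwise select the first element of $G$ in a fixed order.

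*Step 2: change of measure.* Fix $y$. Write $\mu_i=\mu_i(y)$ and $D_k=\{j:\hat y_j^k\ne y_j\}$. Let $Q$ be the law of $(V,\zeta^0,\dots,\zeta^K)$ given $y\in G$. Define $\tilde Q$ by the same law of $V$ and the same recursions, but with
$$\zeta_j^k\sim\text{Bernoulli}(\alpha_k\mathbf 1\{j\in D_k\})\quad(k<K),\qquad\zeta_j^K=\mathbf 1\{j\in D_K\}.$$
Under $\tilde Q$ the output is always $y$. By the data processing inequality,
$$\ln[T(y)/\bar q(y)]\le-\ln Q(\text{output}=y)\le\mathrm{KL}(\tilde Q\|Q).\tag{A.1}$$
All expectations below are under $\tilde Q$. For $A\subseteq\{1,\dots,N\}$, let $\mu_A=(\mu_i)_{i\in A}$. By (3.2) and the layer-cake formula, every nonincreasing $h\ge0$ satisfies
$$E[h(|\mu_j|)\mid\mu_A]\le\int_0^\infty h(s)\,ds\qquad(j\notin A).\tag{A.2}$$

*Step 3: each round halves the error.* Let $\xi_i^k=g_i^k-\mu_i$. We claim that
$$\tilde Q(j\in D_k\mid\mu_A)\le\rho_k\qquad(0\le k\le K,\ j\notin A,\ |A|\le K-k),\tag{A.3}$$
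$$E[(\xi_i^k)^2\mid\mu_A]\le t_k^2\qquad(1\le k\le K,\ \text{all }i,\ |A|\le K-k+1).\tag{A.4}$$
Conditioning on small sets $A$ lets the induction handle the dependence between a player's error and her own shock.

Inequality (A.3) is trivial for $k=0$. Suppose it holds for some $k<K$. Since $y_j=\hat y_j^k+(1-2\hat y_j^k)\mathbf 1\{j\in D_k\}$,
$$\xi_i^{k+1}=\sum_ja_{ij}(1-2\hat y_j^k)\big(\zeta_j^k/\alpha_k-\mathbf 1\{j\in D_k\}\big).$$
Given $V$ and the earlier rounds, the summands are independent and centered. The conditional second moment is therefore at most $\alpha_k^{-1}\sum_{j\in D_k}a_{ij}^2$.

Let $|A|\le K-k$. Use (A.3) for $j\notin A$, and $a_{ij}^2\le\eta^2$ for $j\in A$. Since $|A|\eta\le2^{K-k}\rho_K=\rho_k$,
$$E[(\xi_i^{k+1})^2\mid\mu_A]\le\frac{\eta\rho_k+|A|\eta^2}{\alpha_k}\le\frac{2\eta\rho_k}{\alpha_k}=t_{k+1}^2.$$
This is (A.4) for $k+1$.

Next, $j\in D_{k+1}$ implies $|\xi_j^{k+1}|\ge|\mu_j|$. Let $|A|\le K-k-1$ and $j\notin A$. Apply Chebyshev's inequality given $\mu_{A\cup\{j\}}$, and then (A.2):
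$$\tilde Q(j\in D_{k+1}\mid\mu_A)\le\int_0^\infty\min\{1,t_{k+1}^2/s^2\}\,ds=2t_{k+1}=\rho_{k+1}.$$
This completes the induction.

*Step 4: two moment bounds.* Fix $j$ and $1\le k\le K$, and drop these indices from $\mu,\xi,g,\phi,t$. By (A.4), $E[\xi^2\mid\mu]\le t^2$.

Either $|\xi|\ge|\mu|/2$ or $|g|\ge|\mu|/2$. Hence $E[\phi\mid\mu]\le2\min\{1,4t^2/\mu^2\}$, and (A.2) gives
$$E\phi\le8t.$$

On the event $j\in D_k$, both $|g|$ and $|\mu|$ are at most $|\xi|$. Use $\ln(1+v^2)\le4\sqrt v$ for $v\ge0$, together with
$$E\big[(|\xi|/t)^{1/2}\mathbf 1\{|\xi|\ge|\mu|\}\ \big|\ \mu\big]\le\min\{1,(t/|\mu|)^{3/2}\}.$$
Then (A.2) gives
$$E[\mathbf 1\{j\in D_k\}\ln(1/\phi)]\le12t.$$

*Step 5: total cost.* By the chain rule, $\mathrm{KL}(\tilde Q\|Q)$ is the sum over $j$ and $k$ of the expected divergences between the two conditional laws of $\zeta_j^k$.

For $k<K$, this divergence is $-\ln(1-\alpha_k\phi)\le2\alpha_k\phi$ if $j\notin D_k$. It is at most $\alpha_k\ln(1/\phi)$ if $j\in D_k$. Round $0$ therefore costs at most $2\alpha_0=64\eta$ per player. Each round $1\le k<K$ costs at most $28\alpha_kt_k=448\eta$.

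In round $K$, the divergence is at most $\phi$ if $j\notin D_K$, and it equals $\ln(2/\phi)$ otherwise. By Step 4 and (A.3), the expected cost is at most $(8+2+12)t_K<704\eta$.

Since $K\le\log_2(1/\eta)-5$, the total is at most
$$N\eta(448K+320)\le448N\eta\log_2(1/\eta).$$
The result follows from (A.1). ∎

**Proof of Theorem 3.3.** The indices $z_i^\top\theta$ lie in a fixed compact interval, so Assumption 2 gives $-\nabla^2L^\circ\succeq cNI$. Since $\Theta$ is convex,
$$L^\circ(\theta^\circ)-L^\circ(\theta)\ge cN\|\theta-\theta^\circ\|^2\qquad(\theta\in\Theta).\tag{A.5}$$
If $\theta$ maximizes $\tilde L$, then $L^\circ(\theta)\ge\tilde L(\theta)\ge\tilde L(\theta^\circ)\ge L^\circ(\theta^\circ)-\bar R$. Combine this with (A.5) and (3.3). By (3.1), we may take $\tilde L=L$. ∎

**Proof of Theorem 3.4.** Fix $x$, $y$, and $\theta$ with $\delta\neq0$. In Steps 1–3, probabilities are conditional on $y\in G$. The normalized margins $m_i=|z_i(y)^\top\theta-U_i|/|\delta|$ are independent and almost surely positive. A profile $y'$ is an equilibrium if and only if
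$$y_i'=\mathbf 1\Big\{(2y_i-1)m_i+\operatorname{sgn}(\delta)\sum_jw_{ij}(y_j'-y_j)\ge0\Big\}\quad\text{for all }i.\tag{A.6}$$
So $G=\Gamma(m)$, where the map $\Gamma$ depends on $\theta$ only through $\operatorname{sgn}\delta$.

*Step 1: the players who can switch.* We define nonincreasing functions $\tau_i(m_{-i})\in[0,1]$ and set $S(m)=\{i:m_i\le\tau_i(m_{-i})\}$. They will have two properties:

(i) every equilibrium agrees with $y$ outside $S(m)$;

(ii) $\Gamma(m)$ does not vary with $m_i$ on $(\tau_i,\infty)$.

Under (E), set $\tau_i=1/d$. All equilibria have the same number of entrants (Berry, 1992). Indeed, if one had more entrants than another, some player would enter in the first but not in the second, while facing at least as many rivals in the first. Hence $|\sum_jw_{ij}(y'_j-y_j)|=|y_i'-y_i|/d$ for every equilibrium $y'$. Properties (i) and (ii) follow from (A.6).

Under (W), call a set $D$ *self-supporting* if $m_k\le\sum_{j\in D}w_{kj}$ for all $k\in D$. Let $\tau_i$ be the maximum of $\sum_{j\in D}w_{ij}$ over sets $D\ni i$ that satisfy these inequalities for all $k\in D\setminus\{i\}$. Then $S(m)$ is the union of the self-supporting sets, and is itself self-supporting. By (A.6), the set $D$ on which an equilibrium $y'$ differs from $y$ is self-supporting. This gives (i).

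For (ii), let $m_i>\tau_i$. Then $i\notin D$, and $D\cup\{i\}$ is admissible in the definition of $\tau_i$. So $\sum_{j\in D}w_{ij}\le\tau_i$, and $y'$ satisfies (A.6) for every value of $m_i$ above $\tau_i$.

*Step 2: an exponential moment.* Let the $m_i'$ be independent exponential variables with rate $\varepsilon|\delta|$, independent of $m$. Let $S'=S(m\wedge m')\supseteq S(m)$. By (3.2), $P(m_i\wedge m_i'\le t)\le(b+\varepsilon)|\delta|t$. Set $\kappa=e^\varepsilon(b+\varepsilon)|\delta|$. Under (E), take $\varepsilon=1$. Under (W), take $\varepsilon>0$ small enough that $\max_\Theta e\kappa<1$. We claim that
$$\ln Ee^{\varepsilon|S'|}\le C|\delta|N/d.\tag{A.7}$$

Under (E), independence gives $Ee^{\varepsilon|S'|}\le(1+\kappa/d)^N$, which proves the claim.

Under (W), a union bound over self-supporting sets gives
$$Ee^{\varepsilon|S'|}\le\sum_D\prod_{i\in D}\Big(\kappa\sum_{j\in D}w_{ij}\Big)=\sum_D\ \sum_{\varphi:D\to D}\ \prod_{i\in D}\kappa w_{i\varphi(i)}.$$
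View each $\varphi$ as a directed graph with edge weights $\kappa w_{ij}$. It splits into disjoint connected components, so the right side is at most the exponential of the total weight of all possible components. Since $w_{ii}=0$, each component of positive weight is a cycle of length $k\ge2$ with a tree directed toward each of its vertices.

Let $u_h$ be the maximum, over roots, of the total weight of such trees of depth at most $h$. Then $u_0=1$ and
$$u_h\le\max_i\prod_j(1+\kappa w_{ji}u_{h-1})\le e^{\kappa u_{h-1}}.$$
By induction, $u_h\le e$. The total weight of components is therefore at most $\sum_{k\ge2}(e\kappa)^k\operatorname{tr}W^k$. The eigenvalues of $W$ lie in $[-1,1]$, so $\operatorname{tr}W^k\le\operatorname{tr}W^2\le N/d$. This proves (A.7).

Uniform selection picks $y$ with conditional probability at least $E2^{-|S(m)|}\ge e^{-E|S'|}$. By Jensen's inequality, (A.7), and Theorem 3.1,
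$$R(\theta|x)\le C|\delta|N/d.\tag{A.8}$$
This also holds at $\delta=0$, where $R=0$.

*Step 3: the derivative for a fixed mechanism.* Fix an array $\sigma(\cdot|A)$. It gives $y$ the probability $T_\theta(y|x)\omega_\theta(y)$, where
$$\omega_\theta(y)=E\psi(m),\qquad\psi(m)=\sigma(y|\Gamma(m))\in[0,1].$$
On $[0,1]$, the margin $m_i$ has density
$$h_i(s)=\frac{|\delta|\,f\big(z_i^\top\theta-(2y_i-1)|\delta|s\big)}{F(z_i^\top\theta)^{y_i}[1-F(z_i^\top\theta)]^{1-y_i}}.$$
By Assumption 1, $h_i\ge c|\delta|$ and $\|\nabla_\theta h_i\|\le C$ on $[0,1]$, and $P(m_i>1)\ge c$.

Let $\psi_i^\infty(m_{-i})$ be the common value of $\psi$ for $m_i>\tau_i$, which exists by (ii). The function $\psi$ depends only on $m\wedge 2$ and is constant in each $m_i$ above $1$. So $\omega_\theta(y)$ is differentiable in $\theta$, and the product rule gives
$$\nabla\omega_\theta(y)=\sum_iE\int_0^{\tau_i}\big[\psi(s,m_{-i})-\psi_i^\infty(m_{-i})\big]\nabla_\theta h_i(s)\,ds.$$

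For each $i$, the term involving $\psi(s,m_{-i})$ has norm at most
$$C|\delta|^{-1}E[\psi(m)\mathbf 1\{m_i\le\tau_i\}].$$
The term involving $\psi_i^\infty$ has norm at most $CE[\tau_i\psi_i^\infty]$. Now $\psi_i^\infty\le CE[\psi(m)\mid m_{-i}]$ and $\tau_i\le C|\delta|^{-1}P(m_i'\le\tau_i\mid m)$. So this term is at most
$$C|\delta|^{-1}E[\psi(m)\mathbf 1\{m_i'\le\tau_i\}].$$
By monotonicity of $\tau_i$, each of the two indicators implies $i\in S'$. Hence
$$\|\nabla\omega_\theta(y)\|\le C|\delta|^{-1}E\big[\psi(m)\,|S'|\big].$$

Suppose $\omega_\theta(y)>0$. Jensen's inequality under the probability measure with density $\psi/\omega_\theta(y)$, together with $\psi\le1$, gives
$$\varepsilon E\big[\psi\,|S'|\big]/\omega_\theta(y)\le\ln Ee^{\varepsilon|S'|}-\ln\omega_\theta(y).$$
By (A.7),
$$\|\nabla\ln\omega_\theta(y)\|\le C\big(N/d-|\delta|^{-1}\ln\omega_\theta(y)\big).\tag{A.9}$$

*Step 4: the envelope.* Let
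$$J(\theta|x)=\sum_yp_0(y|x)\ln T_\theta(y|x)-L(\theta|x)=\min_\sigma\Big[-\sum_yp_0(y|x)\ln\omega_\theta(y)\Big].$$
This function is continuous in $\theta$. Indeed, $e^{L(\theta|x)}$ is positive and is the maximum of a jointly continuous function over the compact set of arrays $\sigma$. Also, $J=0$ when $\delta=0$.

At a point with $\delta\ne0$, fix an optimal $\sigma$. Its objective is differentiable there, lies above $J(\cdot|x)$, and touches it at that point. By (A.9), Theorem 3.1, and (A.8), its gradient has norm at most
$$C\big(N/d+J(\theta|x)/|\delta|\big)\le CN/d.$$
So the upper right Dini derivative of $J(\cdot|x)$ in any unit direction is at most $CN/d$.

A segment in $\Theta$ either lies in $\{\delta=0\}$ or meets that set at most once. By continuity, $J(\cdot|x)$ is therefore Lipschitz with constant $CN/d$. So is $J=\mathbb EJ(\cdot|X)=L^\circ-L$.

Finally, for $\theta\in\Theta^*$,
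$$L^\circ(\theta^\circ)-L^\circ(\theta)\le J(\theta^\circ)-J(\theta)\le C(N/d)\|\theta-\theta^\circ\|.$$
Combining this with (A.5) gives $\|\theta-\theta^\circ\|\le C/d$. ∎

**Proof of Corollary 3.1.** The interior point $\theta_n$ maximizes $L^\circ-J$, and $J$ is Lipschitz with constant $CN/d$. So $\|\mathbb Es^\circ_{\theta_n}\|=\|\nabla L^\circ(\theta_n)\|\le CN/d$, and
$$n\|\Sigma_{\theta_n}^{-1/2}\mathbb Es^\circ_{\theta_n}\|^2\le CnN/d^2\to0.$$
By the fourth moment bound and Lyapunov's theorem, $\sqrt n\,\Sigma_{\theta_n}^{-1/2}\bar s_{\theta_n}\xrightarrow{d}N(0,I)$. By Chebyshev's inequality, $\Sigma_{\theta_n}^{-1/2}\hat\Sigma_{\theta_n}\Sigma_{\theta_n}^{-1/2}\xrightarrow{p}I$. ∎

**Proof of Theorem 3.5.** Let $\Lambda$ be the logistic distribution function. On a complete graph, write $\bar y=N^{-1}\sum_iy_i$ and $\bar y_{-i}=d^{-1}\sum_{j\ne i}y_j$, so that $|\bar y-\bar y_{-i}|\le1/d$.

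*Part (a).* Since $E|G|$ is multiplicative over cliques, it suffices to show that $E|G|\ge cN^{1/3}$ for a single clique. Let $y$ have $k$ ones, and set $s_k=\Lambda(4k/N-2)$. Because $\ln\Lambda$ is 1-Lipschitz,
$$T(y)\ge e^{-8}s_k^k(1-s_k)^{N-k}.$$
If $|k/N-1/2|\le N^{-1/6}$, Taylor's theorem gives $|s_k-k/N|\le C|k/N-1/2|^3\le CN^{-1/2}$. Stirling's formula then gives $\binom Nks_k^k(1-s_k)^{N-k}\ge cN^{-1/2}$. There are at least $N^{5/6}$ such $k$, so $E|G|=\sum_yT(y)\ge cN^{1/3}$.

In parts (b) and (c), the true value $\theta_0$ belongs to $\Theta^*$ and lies at a fixed positive distance from the boundary of $\Theta$. Also, $\nabla L^\circ$ is $CN$-Lipschitz and vanishes at $\theta^\circ$ if that point is interior. It therefore suffices to verify Assumption 2(b) and to show that $\|\nabla L^\circ(\theta_0)\|\ge c\sqrt N$ in (b), and $\|\nabla L^\circ(\theta_0)\|\ge c$ in (c).

*Part (b).* Let $x_i=1$ and $\theta_0=(-4,8)^\top$, and let $\Theta$ be the closed unit ball around $\theta_0$. The variables $\tilde U_i=(U_i+4)/8$ have distribution function $H(s)=\Lambda(8s-4)$, whose fixed points are $s_-<1/2<s_+$. Let $H_N$ be their empirical distribution function and $\mathbb G_N=\sqrt N(H_N-H)$. Every equilibrium satisfies
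$$H_N(\bar y-1/d)\le\bar y\le H_N(\bar y+1/d).\tag{A.10}$$
So, uniformly over equilibria, the distance from $\bar y$ to $\{s_-,1/2,s_+\}$ is $o_p(1)$.

Fix $s\in(1/2,s_+)$, so that $H(s)>s$. With probability tending to one, best responses starting from the profile $(\mathbf 1\{\tilde U_i\le s\})_i$ increase monotonically to an equilibrium. Hence the largest equilibrium has $\bar y\xrightarrow{p}s_+$. By symmetry, the smallest has $\bar y\xrightarrow{p}s_-$.

Select the largest equilibrium if $\mathbb G_N(s_+)>0$, and the smallest otherwise. Each case has limiting probability $1/2$, so Assumption 2(b) holds for large $N$. With $v=(-s_-,1)^\top$,
$$v^\top s^\circ_{\theta_0}=\sum_i[Y_i-H(\bar Y_{-i})](\bar Y_{-i}-s_-)=N[\bar Y-H(\bar Y)](\bar Y-s_-)+O(1).$$
By (A.10) and the asymptotic equicontinuity of $\mathbb G_N$,
$$N^{-1/2}v^\top s^\circ_{\theta_0}=(s_+-s_-)\max\{\mathbb G_N(s_+),0\}+o_p(1).$$
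The left side is bounded in absolute value by $\sup|\mathbb G_N|+C$, which is uniformly integrable by the Dvoretzky–Kiefer–Wolfowitz inequality. Its mean thus has a positive limit.

*Part (c).* Take the entry game without covariates, with $\Theta=[-1/3,0]$, $\delta_0=-1/4$, and uniform selection. Conditions (E) and (W) both hold. Players with $U_i\le-1/4$ always enter, and those with $U_i>0$ never do. So $\bar Y\in[1/4,3/4]$ with probability tending to one, which gives Assumption 2(b).

Write $\gamma=-\delta$, and let $y$ have $k$ entrants. Given $y\in G$, let $I$ and $O$ count the entrants and non-entrants with $m_i\le1/d$. By (A.6) and Step 1 of the proof of Theorem 3.4, $|G|=\binom{I+O}I$ almost surely. Hence
$$\omega_\gamma(y)=E\binom{I+O}{I}^{-1},$$
where $I\sim\text{Bin}(k,\pi_+)$ and $O\sim\text{Bin}(N-k,\pi_-)$ are independent, and
$$-\ln(1-\pi_\pm)=\int_{(k-1)/d}^{k/d}\gamma\Lambda(\pm\gamma s)\,ds.$$
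At $\gamma=1/4$, and for $|s|\le3/2$, the derivative of the integrand in $\gamma$ is at least $\Lambda(-3/8)-3/32>0$. So $c/d\le\pi_\pm\le C/d$ and $\partial_\gamma\pi_\pm\ge c/d$.

The function $\binom{I+O}I^{-1}$ is nonincreasing in each argument, so $\partial_\gamma\omega_\gamma(y)\le0$. It falls by $1/2$ from $(I,O)=(0,1)$ to $(1,1)$. Therefore, for $k/N\in[1/4,3/4]$,
$$-\partial_\gamma\omega_\gamma(y)\ge\tfrac12\,k\,(\partial_\gamma\pi_+)(1-\pi_+)^{k-1}P(O=1)\ge c.$$

The completed model $T_\gamma\omega_\gamma$ generates the data, so its score has mean zero. Since $\omega_\gamma\le1$,
$$\partial_\gamma L^\circ=-\mathbb E\,\partial_\gamma\ln\omega_\gamma(Y)\ge-\mathbb E\,\partial_\gamma\omega_\gamma(Y)\ge c$$
at $\gamma=1/4$, for large $N$. ∎
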